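# Möbius inversion on focal points with fewer operations, and implications for Dempster-Shafer Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient Möbius inversion formula of Chaveroche, Davoine and Cherfaoui confines Möbius inversion to *focal points*, i.e. to the joins of a set $S$, which are assumed to exist. With $k$ elements in $S$ and $N$ focal points, it is known that $O(Nk)$ additions and subtractions evaluate this formula at all points. We lower this bound by a power of $k$ whenever $N$ is polynomial in $k$. If $N\le k^C$, then $O(CNk^{1-1/(2C)}\log^2N)$ operations suffice, after a preprocessing that does not depend on the function. The zeta transform obeys the same bound with additions only, and in that model the saving $1/(2C)$ in the exponent is optimal within a factor 2. For functions supported on $S$ itself, we obtain two further results. If chains of focal points have at most $h$ elements, inversion takes $O(k^{2-\Omega(1/(C\log^2h))})$ operations. With no restriction on $N$ or $h$, one can find in polynomial time $k$ focal points that determine the function, with polynomially bounded coefficients for all but any fixed fraction of its values. We apply these results to conversions between belief representations.

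## 1. Introduction

In Dempster-Shafer Theory (DST) [1], evidence about a frame $\Omega$ is a mass function on $2^\Omega$. Fusing and decomposing evidence requires other representations, which are reached through zeta and Möbius transforms. The cost of these transforms is a central obstacle on large frames.

There are two classical ways to compute them. The Fast Möbius Transform [2] works on the whole powerset and uses $O(|\Omega|2^{|\Omega|})$ operations. Direct summation works on the $k$ sets of nonzero mass and uses $O(k^2)$ operations. These sets, however, do not in general carry the conjunctive and disjunctive decompositions.

Chaveroche, Davoine and Cherfaoui [3] identified an intermediate domain. Their main theorem states that Möbius inversion can be carried out on the join-closure $L$ of a set $S$, provided that the joins exist and that $L$ contains the support of the function. Algorithms based on these *focal points* appear in [4].

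The cost of inversion on $L$ is then a question about lattices. With $N=|L|$ and $k=|S|$, Björklund et al. [5] give programs of length $O(Nk)$. This is the best published bound in these parameters that we know of. There are also bounds of $O(N)$ times the width [6], and of one operation per covering pair for special classes such as semimodular lattices [7].

This article strengthens the theorem of [3] in three ways. Suppose first that $N\le k^C$.

- Under the hypotheses of [3], inversion on all focal points takes $O(CNk^{1-1/(2C)}\log^2N)$ operations (Theorem 1). For zeta transforms computed by additions, $1/(2C)$ cannot be replaced by more than $1/(\lfloor C\rfloor+1)$ (Theorem 2).
- If the function is supported on $S$ and chains in $L$ have at most $h$ elements, the quadratic cost of direct summation drops to $O(k^{2-\Omega(1/(C\log^2h))})$ (Theorem 3).

The third result needs no bound on $N$.

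- If the function is real and supported on $S$, the formula can be restricted to $k$ focal points, instead of exponentially many, with polynomially bounded coefficients for most of its values (Theorem 4).

As in [5, 7], we count operations on function values. The sequence of operations is prepared once for a given $S$.

Section 2 fixes the notation. Section 3 presents the results and their limits. Section 4 applies them to DST, and Section 5 concludes. Proofs are in the Appendix.

## 2. Background of our method

### 2.1. Zeta and Möbius transforms

Let $(P,\le)$ be a finite poset and let $f$ map $P$ to an abelian group, written additively. The zeta transform of $f$ is
$$g(y)=\sum_{x\le y}f(x),$$
and $f$ is the Möbius transform of $g$. Taking the group $(\mathbb R_{>0},\times)$ gives the multiplicative transforms.

### 2.2. Focal points

Throughout, $S\subseteq P$ is a set of at least two elements, and every nonempty subset of $S$ has a join in $P$. We call the elements of $S$ *generators*. The set $L={}^\vee S$ of these joins is the set of focal points. We write $N=|L|$, and $k$ is an upper bound on $|S|$. Each focal point is the join of the generators below it.

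Theorem 1 of [3] states that if $\operatorname{supp}(f)\subseteq L$, then
$$f(y)=\sum_{x\in L,\ x\le y}g(x)\,\eta(x,y)\qquad(y\in P),\tag{1}$$
where $\eta$ extends the Möbius function of $L$. The sum vanishes outside $L$. Evaluating (1) everywhere therefore amounts to inverting the zeta transform of the poset $L$.

### 2.3. Programs

A *program* is a fixed sequence of additions and subtractions of two available values. Copying and the constant $0$ are free. A program may depend on $L$ and $S$, but not on $f$. The programs that we construct are valid in every abelian group. The lower bounds concern programs valid over $\mathbb Z$.

### 2.4. Order theory

A set $F\subseteq L$ is *convex* if it contains every element of $L$ lying between two of its elements. The *length* of an interval is the largest number of steps in one of its chains. Adding a new minimum to $L$ gives a lattice $\hat L$.

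## 3. A faster and shorter Möbius inversion

### 3.1. Problem statement and intuition

The algorithm of [5] treats the generators one at a time, and spends up to $N$ operations on each. This is worthwhile for a generator that lies below many focal points, because it cuts off a large part of the problem. We use that step only for such generators.

Afterwards, each focal point lies above few generators that still matter, and each of these lies below few focal points. We then create one subproblem per generator. The subproblems overlap, but only a little, and each is much smaller than its parent. We repeat both steps inside them, with a budget that decreases to pay for the overlaps.

### 3.2. Simplifying the zeta transform

**Definition 1** (*Task*). A task is a pair $(F,X)$, where $F\subseteq L$ is convex and nonempty and $X\subseteq F$. Given values $u(x)$ for $x\in X$, it asks for
$$U(y)=\sum_{x\in X,\ x\le y}u(x)\qquad(y\in F).$$
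Its *size* is $|F|$ and its *area* is $|F||X|$. It *reduces* to a list of tasks *at cost $T$* if programs for these tasks, together with $T$ more additions, solve it.

**Definition 2** (*Degree and spread*). For $s\in S$, let $F_s=\{y\in F: s\le y\}$. The generator $s$ is *active* in $F$ if $\emptyset\ne F_s\ne F$. The *degree* of $y\in F$ is the number of active generators below it. The task is *$\tau$-spread* if $|F_s|\le|F|/\tau$ for every active $s$.

Degrees cannot increase when $F$ is replaced by a subset. The first lemma is the basic step of [5], stated for tasks.

**Lemma 1** (*Split*). Let $s$ be active in $F$. Then $(F,X)$ reduces, at cost at most $|F\setminus F_s|$, to one task on $F_s$ and one on $F\setminus F_s$. The total size is unchanged and the total area does not increase.

**Proof.** See Appendix A.1.

**Lemma 2** (*Greedy splits*). Let $1\le d\le k$ and $\tau\ge1$. By splits alone, any task $(F,X)$ reduces

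1. to tasks whose degrees are all at most $d$, at cost at most $|F|\,(1+(k/d)\ln N)$;
2. to $\tau$-spread tasks, at cost at most $|F|\,\tau\ln N$.

**Proof.** See Appendix A.2.

A related greedy removal of large principal ideals is used in data structures for lattices [8]. The next step makes progress when splits no longer pay.

**Lemma 3** (*Dispatch*). A $\tau$-spread task $(F,X)$ with degrees at most $d$ reduces to tasks with degrees at most $d$, whose total size $Q$ and total area $A$ satisfy
$$Q\le d\,|F|,\qquad Q\le A\le |F||X|/\tau .$$
The cost is at most $Q$.

**Proof.** See Appendix A.3.

### 3.3. Inversion on all focal points

**Theorem 1** (*Fast inversion on focal points*). Let $|S|\le k$ and $N\le k^C$, where $C\ge1$ is real. Put
$$\Gamma=(2C+2)(1+\ln N)\,k^{1-1/(2C)} .$$
There are programs that, for every $f$ with $\operatorname{supp}(f)\subseteq L$,

1. compute $g$ on $L$ from $f$ with at most $N\Gamma$ additions;
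2. compute $f$ from the values of $g$ on $L$ with at most $N(\Gamma+1)\lceil\log_2N\rceil$ additions and subtractions.

**Proof.** See Appendix A.4.

The saving in the exponent shrinks as $C$ grows. Without subtraction, this is unavoidable.

**Theorem 2** (*Lower bound for additions*). Fix an integer $c\ge1$. For arbitrarily large $k$, there are $P$ and $S$ with $|S|\le k$ and $N\le k^c$ such that every program computing the zeta transform of $L$ by additions alone has length
$$\Omega_c\big(Nk^{1-1/(c+1)}\big).$$

**Proof.** See Appendix A.5.

Taking $c=\lfloor C\rfloor$, the best saving in the exponent for such programs lies between $1/(2C)$ and $1/(\lfloor C\rfloor+1)$. These numbers agree at $C=1$ and always differ by a factor less than 2.

**Example 1.** Suppose that $N\le k^2$. The bound of [5] is $O(k)$ operations per focal point. Theorem 1 gives $O(k^{3/4}\log k)$ for the zeta transform and $O(k^{3/4}\log^2k)$ for its inverse. By Theorem 2, a zeta transform using only additions can require $\Omega(k^{2/3})$.

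### 3.4. Inversion on the support alone

If $\operatorname{supp}(f)\subseteq S$, then $g$ restricted to $S$ is the zeta transform of $f$ in the poset $S$. Direct substitution inverts it in $O(k^2)$ operations. Focal points speed this up, although the program will visit very few of them.

Call $z$ a *relay* for a pair $(a,b)$ if $a\le z\le b$. The next lemma is an instance of dependent random choice [9].

**Lemma 4** (*Few relays*). Let $0<\varepsilon\le1$ and let $p\ge1$ be an integer. There is a set of at most $4\varepsilon^{-p-1}N^{1/p}$ focal points that contains a relay for all but at most $\varepsilon k^2$ of the pairs $a\le b$ of $S$.

**Proof.** See Appendix A.6.

A pair may have several relays, but must be counted only once. We remove the overlaps with the halving argument of Aho, Ullman and Yannakakis [10], in the lattice form due to Lovász and Saks [11]. A *rectangle* is a product of two sets.

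**Lemma 5** (*Disjoint rectangles*). Let $I$ be an interval of $\hat L$ of length less than $2^t$, where $t\ge0$ is an integer. Let $\alpha:A\to I$ and $\beta:B\to I$ be maps on finite sets, and let $z_1,\dots,z_K\in I$ with $K\ge1$. There are at most $K^t$ disjoint rectangles in $A\times B$ whose union

- contains every $(a,b)$ such that $\alpha(a)\le z_i\le\beta(b)$ for some $i$;
- contains only pairs such that $\alpha(a)\le\beta(b)$.

**Proof.** See Appendix A.7.

**Theorem 3** (*Subquadratic inversion on the support*). Let $|S|\le k$ and $N\le k^C$ with $C\ge1$. Suppose that every chain of $L$ has at most $h$ elements, and put
$$t=\lfloor\log_2h\rfloor+1,\qquad \gamma=\frac1{80\,C\,t^2}.$$
There is a program of length at most $3k^{2-\gamma}$ that computes any $f$ with $\operatorname{supp}(f)\subseteq S$ from the values of $g$ on $S$. The same holds for computing these values from $f$.

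**Proof.** See Appendix A.8.

Here the dependence on $C$ is necessary even with subtraction.

**Proposition 1.** Fix an integer $c\ge2$. For arbitrarily large $k$, there are $P$ and $S$ with $|S|=k$, $N\le k^c$ and $h\le2c$ such that every program for the inversion in Theorem 3 has length $\Omega_c(k^{2-2/(c+1)}/\log k)$.

**Proof.** See Appendix A.9.

### 3.5. Inversion from $k$ focal points

We now allow $N$ to be exponential. Formula (1) may then be too long, while inversion inside $S$ may be numerically unusable.

**Example 2.** In $2^\Omega$ with $|\Omega|=n\ge3$, let $S$ consist of the singletons and their complements. For half of the elements of $S$, formula (1) has $2^{n-1}-1$ nonzero coefficients.

Now let $S$ be ordered as $n$ antichains of three elements, each entirely below the next. The Möbius function of $S$ takes the values $\pm2^{j-i-1}$ between layers $i<j$. Most rows of the inverse thus contain exponentially large coefficients (compare [12, Example 2.6]).

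For $y,y'\in S$, let $y\sqcap y'$ be the join of the generators lying below both, if there are any. These focal points are enough to avoid both problems.

**Theorem 4** (*Short inversion formula*). Let $k=|S|$. With a number of joins, comparisons and bit operations polynomial in $k$, one can find a set $V$ of $k$ focal points of the form $y\sqcap y'$, and rational numbers $\lambda(v,y)$, such that
$$f(y)=\sum_{v\in V}g(v)\,\lambda(v,y)\qquad(y\in S)$$
for every real $f$ with $\operatorname{supp}(f)\subseteq S$. Moreover, with $M(y)=\max_{v\in V}|\lambda(v,y)|$,

1. the geometric mean of the $M(y)$ is at most $2\sqrt k$;
2. for every integer $j\ge1$, fewer than $k/2^j$ elements $y$ have $M(y)>(4k^3)^j$.

**Proof.** See Appendix A.10.

No linear formula can use fewer than $k$ points, since these functions form a space of dimension $k$. The choice of $V$ is the barycentric spanner construction of Awerbuch and Kleinberg [13]. The repeated use of Hadamard's inequality follows Wilkinson's analysis of complete pivoting [14].

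### 3.6. Discussions

For fixed $C$, the programs of Theorems 1 and 3 can be built from the join table of $L$ in time polynomial in $N$ and $k$, since every choice in the proofs is made by direct search. This preprocessing is not included in the counts. The gain is therefore relevant when many functions share the same focal points. It is asymptotic, and we report no experiments.

Theorem 2 also applies to inversions made of in-place updates $u(y)\leftarrow u(y)-u(x)$ with $x\ne y$, such as those of [5, 7], because reversing them gives a zeta transform by additions. It does not apply to arbitrary programs.

Theorem 3 is useful only for short chains. The zeta matrix of $S$ has VC-dimension at most $h$, so spanning trees of low crossing number [15] already save about $1/h$ in the exponent. Theorem 3 is stronger once $h$ is large compared with $C\log^2h$.

For the measure of a union of $n$ sets with $k$ Venn regions, Goaoc et al. [12] give formulas with $k^{O(\log^2n)}$ terms and coefficients $\pm1$, and ask whether polynomially many suffice. Knop et al. [16, Conjecture 6.5] conjecture a related polynomial bound. Theorem 4 settles neither question. Its bound is polynomial for all but any fixed fraction of $S$, and only $k^{O(\log k)}$ for the whole of $S$.

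## 4. Implications for Dempster-Shafer Theory

### 4.1. The conjunctive decomposition

Let $m$ be a mass function with $m(\Omega)>0$. Its commonality function $q$ and its conjunctive weight function $w$ satisfy
$$q(y)=\sum_{x\supseteq y}m(x)=\prod_{x\supseteq y}w(x)^{-1}.$$
Let $L$ be the set of intersections of focal sets. By [3, Corollary 1], $w=1$ outside $L$.

**Corollary 1.** Suppose that $m(\Omega)>0$ and that $m$ has $k\ge2$ focal sets. Let $\kappa=\min(k,|\Omega|+1)$, and suppose that $N=|L|\le\kappa^C$ with $C\ge1$. After preprocessing, each of $m$, $q$, $w$ can be computed on $L$ from any other with
$$O\big(CN\kappa^{1-1/(2C)}\log^2N\big)$$
arithmetic operations.

**Proof.** See Appendix A.11.

The corresponding bound from [5] is $O(N\kappa)$. Taking complements gives the same result for the disjunctive decomposition when $m(\emptyset)>0$.

### 4.2. Recovering masses

Let $b(y)=\sum_{x\subseteq y}m(x)$ be the implicability function, and suppose that the $k$ focal sets are known. Chains in $2^\Omega$ have at most $|\Omega|+1$ elements. If $|\Omega|\le(\log k)^{O(1)}$ and the focal sets have at most $k^C$ distinct unions, Theorem 3 recovers $m$ from $b$ with a program of length
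$$O\big(k^{2-\Omega(1/(C(\log\log k)^2))}\big).$$
For the smaller frames with $|\Omega|=O(\log k)$, subquadratic methods are already known from the orthogonal vectors problem [17].

For any frame, we have $b(y\sqcap y')=b(y\cap y')$. Theorem 4 thus recovers $m$ from the values of $b$ on $k$ pairwise intersections of focal sets. If these values have errors at most $\delta$, then all but fewer than $k/2^j$ masses have errors at most $k(4k^3)^j\delta$.

## 5. Conclusions and Perspectives

When focal points are polynomially many, Möbius inversion on them needs polynomially fewer than $k$ operations per point. For zeta transforms by additions, we determined the saving in the exponent within a factor 2. For functions supported on the generators, we gave a subquadratic inversion when chains are short, and a formula on $k$ focal points in general.

Three questions remain open here: the exact exponent in Theorem 1, whether the dependence on $h$ can be removed from Theorem 3, and whether some choice of $k$ focal points makes all coefficients polynomial.

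## Appendix A. Proofs

### A.1. Lemma 1

The sets $F_s$ and $F'=F\setminus F_s$ are convex, being the intersections of $F$ with an upper set and a lower set. If $y\in F'$, every element of $X$ below $y$ lies in $F'$. So $U$ is given on $F'$ by the task $(F',X\cap F')$.

Let $X^+=\{x\vee s:x\in X\}\cap F$, a subset of $F_s$, and put
$$u^+(z)=\sum_{x\in X,\ x\vee s=z}u(x)\qquad(z\in X^+).$$
For $y\in F_s$ and $x\in X$, we have $x\le y$ if and only if $x\vee s\le y$. In that case $x\vee s\in F$ by convexity. So $U$ is given on $F_s$ by the task $(F_s,X^+)$ with inputs $u^+$.

The sums defining $u^+$ have disjoint index sets. Each has at most one index in $F_s$, namely $z$. They therefore cost at most $|F'|$ additions. Both new tasks have at most $|X|$ inputs, so the total area does not increase. ∎

### A.2. Lemma 2

At each split of a current set $G$, charge one unit to every element of $G\setminus G_s$. By Lemma 1, this pays for the split. Both parts are nonempty, so the process ends.

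1. Call an element *large* if its degree in its current set exceeds $d$. Suppose that $G$ has $\ell\ge1$ large elements. There are at most $k$ generators, so some active generator lies below at least $\ell d/k$ of them. Split on it, and continue until no large element remains.

   Fix $y\in F$. The number of large elements in the set containing $y$ never increases. It is at least 1 before each charge to $y$, and that charge multiplies it by at most $1-d/k$. If $y$ is charged $r\ge1$ times, then $1\le Ne^{-(r-1)d/k}$. Hence $r\le1+(k/d)\ln N$.

2. While some current set $G$ has an active $s$ with $|G_s|>|G|/\tau$, split on $s$. Each charge to $y$ multiplies the size of its set by at most $1-1/\tau$. After $r$ charges, $1\le Ne^{-r/\tau}$. Hence $r\le\tau\ln N$. ∎

### A.3. Lemma 3

Suppose that $x_0\in F$ has degree 0. Every generator below $x_0$ is then below all of $F$. Since $x_0$ is the join of these generators, it is the minimum of $F$. In particular, there is at most one such element.

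Assign every $x\in X$ of positive degree to one active generator below it. Let $X_s$ be the set assigned to $s$, and create the task $(F_s,X_s)$ whenever $X_s\neq\emptyset$. Write $U_s$ for its output. An element of $F$ above a member of $X_s$ lies in $F_s$. Hence
$$U(y)=u(x_0)+\sum_{s\le y,\ X_s\ne\emptyset}U_s(y),$$
where the first term is omitted unless $x_0$ exists and belongs to $X$. These sums cost at most $Q=\sum_{X_s\ne\emptyset}|F_s|$ additions.

Each $y$ belongs to at most $d$ new tasks, so $Q\le d|F|$. Finally,
$$Q\le\sum_s|F_s||X_s|=A\le\frac{|F|}{\tau}\,|X|. \qquad ∎$$

### A.4. Theorem 1

We first show that any task $(F,X)$ of size $n$ can be solved with $n\Gamma$ additions. Put
$$d=k^{1/(2C)},\qquad \rho=2C-1,\qquad D=k/d=d^{\rho},\qquad r=\lfloor\rho\rfloor .$$
The initial area is at most $nN\le n\,d^{2C^2}$.

Apply Lemma 2(1), at cost at most $nD(1+\ln N)$. From now on all degrees are at most $d$.

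Next perform rounds $j=0,\dots,r$. In round $j$, apply Lemma 2(2) to every task with $\tau_j=d^{\rho-j}\ge1$, and then apply Lemma 3 to every resulting task.

Splits preserve the total size, and a dispatch multiplies it by at most $d$. The total size at the start of round $j$ is thus at most $nd^j$. The splits of this round cost at most
$$nd^j\tau_j\ln N=nD\ln N .$$

Round $j$ divides the total area by at least $\tau_j$. With $\theta=\rho-r\in[0,1)$, we have
$$\sum_{j=0}^r(\rho-j)=\frac{\rho(\rho+1)}2+\frac{\theta(1-\theta)}2\ \ge\ 2C^2-C .$$
The total area after round $r$ is therefore at most $nd^C$. This is at most $nD$, because $C\le2C-1$.

For $j<r$, the dispatches of round $j$ cost at most $nd^{j+1}\le nD$. Those of round $r$ cost at most the final area, by the inequality $Q\le A$ of Lemma 3. Solve the remaining tasks by direct summation, which again costs at most the final area. The total is at most
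$$(r+3)\,nD\,(1+\ln N)\le n\Gamma .$$
The task $(L,L)$ gives the first statement.

For the second, we invert the zeta transform of any convex set $F$ by recursion. A singleton needs no operation. Otherwise, cut a linear extension of $F$ into a first half $F^-$ and a second half $F^+$. Both are convex.

No element of $F^+$ lies below an element of $F^-$, so inversion on $F^-$ gives the unknown function there. Solve the task $(F,F^-)$ with these inputs, and subtract its outputs from the data on $F^+$. What remains is the zeta transform of the unknown function in $F^+$, which we invert in turn.

Apart from the recursive calls, this costs at most $|F|(\Gamma+1)$ operations. Starting from $L$, there are at most $\lceil\log_2N\rceil$ levels with nonzero cost, and the sets on each level are disjoint. ∎

### A.5. Theorem 2

Let $\ell>c+1$, and choose a prime $p$ with $\ell^c\le p\le2\ell^c$. Let $E=\{1,\dots,\ell\}\times\mathbb F_p$. Let $P$ consist of the following subsets of $E$, ordered by inclusion:

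- the graphs of all maps $J\to\mathbb F_p$, where $J\subseteq\{1,\dots,\ell\}$ and $1\le|J|\le c$;
- the graphs on $\{1,\dots,\ell\}$ of the $p^{c+1}$ polynomials of degree at most $c$, which we call *blocks*;
- the set $E$.

Two distinct blocks share at most $c$ points. Hence $P$ is closed under nonempty intersections. It has a maximum, so all nonempty joins exist. Let $S$ be the set of singletons. Then $L=P$ and
$$N\le(\ell p)^c+p^{c+1}+1 .$$
Put $k=4\ell p$. Since $(\ell p)^c\le p^{c+1}\le2(\ell p)^c$, we have
$$|S|\le k,\qquad N\le k^c,\qquad N\le3p^{c+1},\qquad k\le8\ell^{c+1}.$$

We now use the classical argument for matrices with no $2\times2$ block of ones (see [18], and [2] for lattices). In a program using only additions, set all inputs to zero except those indexed by graphs with exactly $c$ points. Bypass the additions that have a zero operand. Discard those on which no output indexed by a block depends.

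Each remaining addition computes a combination of inputs with nonnegative integer coefficients, whose sum is at least 2. These coefficients are bounded by those of any output depending on it, which are 0 or 1. The addition therefore involves two distinct inputs. Their graphs together have at least $c+1$ points, so at most one block contains both. Thus different blocks depend on disjoint sets of additions.

The output at a block is a sum of $\binom\ell c$ inputs, so it depends on at least $\binom\ell c-1$ additions. The length of the program is at least
$$p^{c+1}\left(\binom\ell c-1\right)=\Omega_c(N\ell^c)=\Omega_c\big(Nk^{c/(c+1)}\big). \qquad ∎$$

### A.6. Lemma 4

Put $\theta=\varepsilon(2N)^{-1/p}$. Let $E$ be the set of pairs $a\le b$ of $S$ with no chosen relay so far, and suppose that $|E|\ge\varepsilon k^2$. We show that some focal point is a relay for at least $\varepsilon^p\theta k^2/2$ pairs of $E$.

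A *star* is a tuple $(a_1,\dots,a_p,b)$ with every $(a_i,b)\in E$. Repetitions are allowed. By convexity of $x\mapsto x^p$, there are at least $\varepsilon^pk^{p+1}$ stars.

For a star, let $z=a_1\vee\dots\vee a_p$, so that $z\le b$. Call the star *bad* if fewer than $\theta k$ generators $a\le z$ satisfy $(a,b)\in E$. Each choice of $(z,b)$ accounts for at most $(\theta k)^p$ bad stars. Their total number is thus at most
$$Nk(\theta k)^p=\varepsilon^pk^{p+1}/2 .$$

Some tuple $(a_1,\dots,a_p)$ therefore extends to at least $\varepsilon^pk/2$ stars that are not bad. Its join is a relay for at least $(\varepsilon^pk/2)\,\theta k$ pairs of $E$.

Choose this focal point and repeat. There are at most $k^2$ pairs, so the number of choices is at most $2\varepsilon^{-p}/\theta\le4\varepsilon^{-p-1}N^{1/p}$. ∎

### A.7. Lemma 5

Write $I=[u,v]$ and argue by induction on $t$. If $t=0$, then $u=v$ and the single rectangle $A\times B$ works.

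Let $t\ge1$. Call $i$ *low* if $[u,z_i]$ has length less than $2^{t-1}$, and *high* otherwise. If $i$ is high, then $[z_i,v]$ has length less than $2^{t-1}$, since chains can be concatenated.

Assign each $a\in A$ to the first low $i$ with $\alpha(a)\le z_i$, if there is one. Let $A_i$ be the resulting classes, and $A_0$ the unassigned elements. Similarly, assign each $b\in B$ to the first high $i$ with $z_i\le\beta(b)$, obtaining classes $B_i$ and a remainder $B_0$. This partitions $A\times B$ into three kinds of pieces.

- On $A_i\times B$ with $i$ low, apply the induction hypothesis in $[u,z_i]$ to the maps $\alpha$ and $\beta\wedge z_i$ and the points $z_j\wedge z_i$.
- On $A_0\times B_i$ with $i$ high, apply it in $[z_i,v]$ to the maps $\alpha\vee z_i$ and $\beta$ and the points $z_j\vee z_i$.
- No pair of $A_0\times B_0$ has any $z_j$ between its images, so this piece needs no rectangle.

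In the first two cases, the new images of a pair are in order exactly when $\alpha(a)\le\beta(b)$. If $z_j$ was between the old images, its replacement is between the new ones. There are $K$ such pieces, and each contributes at most $K^{t-1}$ rectangles. ∎

### A.8. Theorem 3

If $4^t>k^{1/4}$, then $k<2^{8t}$ and $k^\gamma<2$. Direct substitution already meets the bound. So assume that $4^t\le k^{1/4}$.

Apply Lemma 4 with $\varepsilon=k^{-\gamma}$ and $p=\lceil8Ct\rceil$. Since $p+1\le10Ct$, the number of relays is
$$K\le4\,k^{1/(8t)}\,k^{1/(8t)} ,$$
so $K^t\le\sqrt k$.

The lattice $\hat L$ has length at most $h<2^t$. If $K\ge1$, apply Lemma 5 with $A=B=S$ and the inclusion maps. If $K=0$, use no rectangle. In both cases, the pairs $a\le b$ of $S$ are partitioned into at most $\sqrt k$ rectangles and at most $k^{2-\gamma}$ leftover pairs.

Visit $S$ along a linear extension. For each rectangle $A'\times B'$, maintain the sum of $f$ over the elements of $A'$ already visited. If $y\in B'$, all elements of $A'$ are at most $y$. When $y$ is reached, the maintained sum is therefore exactly the sum over $A'\setminus\{y\}$.

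To obtain $f(y)$, subtract from $g(y)$ the sums of the rectangles with $y\in B'$, and the values $f(x)$ for the leftover pairs $(x,y)$ with $x\ne y$. Then add $f(y)$ to the sums of the rectangles with $y\in A'$.

Each rectangle costs at most $2k$ operations, and each leftover pair at most one. The total is at most $2k^{3/2}+k^{2-\gamma}\le3k^{2-\gamma}$. Adding the same quantities to $f(y)$ computes $g(y)$. ∎

### A.9. Proposition 1

There are bipartite graphs with sides $A$, $B$ of size $n$, with no $K_{c,c}$, and with $e=\Omega_c(n^{2-2/(c+1)})$ edges [19]. Let $H$ be any spanning subgraph of such a graph. For $b\in B$, let $s_b$ consist of $b$ and its neighbours in $H$.

Let $P$ consist of $A\cup B$, the singletons of $A$, and all nonempty intersections of sets $s_b$, ordered by inclusion. All nonempty joins exist. Let $S$ consist of the singletons of $A$ and the sets $s_b$, so that $k=2n$.

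The intersection of $c$ distinct sets $s_b$ is a subset of $A$ with fewer than $c$ elements. Every member of $P$ is therefore such a subset, or an intersection of fewer than $c$ sets $s_b$, counting $A\cup B$ as the empty intersection. Hence $N\le2(n+1)^{c-1}\le k^c$.

A chain has at most $c-1$ members with fewer than $c$ elements. Any other member lies in at most $c-1$ sets $s_b$ and equals their intersection, so a chain has at most $c$ of those. Hence $h\le2c$.

The $2^e$ choices of $H$ give distinct zeta matrices on $S$, and so distinct inverses. There are only $2^{O((T+k)\log(T+k))}$ programs of length at most $T$ with $k$ inputs and $k$ outputs. Some $H$ thus requires $T=\Omega_c(e/\log k)$. ∎

### A.10. Theorem 4

Let $R$ be the set of all points $y\sqcap y'$. It contains $S$ and has at most $k^2$ elements. A generator lies below $y\sqcap y'$ exactly when it lies below both $y$ and $y'$.

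For $V\subseteq R$ of size $k$, let $Z$ be the matrix with entries $Z_{v,s}=\mathbf 1[s\le v]$, where $v\in V$ and $s\in S$. When $Z$ is invertible, put $\lambda(v,s)=(Z^{-1})_{s,v}$. The inversion formula then holds, because $g|_V=Zf|_S$.

Start with $V=S$, for which $|\det Z|=1$. Replacing $v\in V$ by $z\in R$ multiplies the determinant by $\sum_{s\in S,\,s\le z}\lambda(v,s)$. Make such a replacement whenever this factor exceeds 2 in absolute value. Hadamard's inequality gives $|\det Z|\le k^{k/2}$, so there are at most $(k/2)\log_2k$ replacements. Each takes polynomial time. At the end,
$$\Big|\sum_{s\in S,\ s\le y,\ s\le y'}\lambda(v,s)\Big|\le2\qquad(v\in V,\ y,y'\in S).\tag{2}$$

For each $y$, choose $v_y\in V$ with $|\lambda(v_y,y)|=M(y)$. For a nonempty $B\subseteq S$, consider the matrix indexed by $B\times B$ with entries
$$H_{y,y'}=\sum_{s\in B}\big(\lambda(v_y,s)\,\mathbf 1[s\le y]\big)\,\mathbf 1[s\le y'] .$$
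Along a linear extension, this is the product of a triangular matrix with diagonal entries $\pm M(y)$ and a triangular matrix with unit diagonal. Hence
$$|\det H|=\prod_{y\in B}M(y).$$
For $B=S$, the entries are at most 2 in absolute value by (2). Hadamard's inequality gives the first statement.

For the second, let $T\ge1$ and $B=\{y:M(y)>T\}$, and suppose that $n=|B|\ge1$. An entry of $H$ differs from the sum in (2) by at most $k-1$ terms, each at most $T$ in absolute value. The entries are thus bounded by $2kT$, and
$$\prod_{y\in B}M(y)\le(2kT\sqrt n)^n\le T^n(4k^3)^{n/2}.$$
If $n'$ elements have $M(y)>4k^3T$, the same product is strictly greater than $T^n(4k^3)^{n'}$. Hence $n'<n/2$. Iterating from $T=1$ completes the proof. ∎

### A.11. Corollary 1

Since $q\ge m(\Omega)>0$, the multiplicative transforms take place in $(\mathbb R_{>0},\times)$. In the poset $(L,\supseteq)$, the function $q$ is the additive zeta transform of $m$ and the multiplicative zeta transform of $1/w$. Theorem 1 with $S=\operatorname{supp}(m)$ settles the case $\kappa=k$.

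For $\kappa=|\Omega|+1$, consider the lattice $(L,\subseteq)$. Take as generators its minimum and, for each $\omega\in\Omega$, the smallest member of $L$ containing $\omega$. Every member of $L$ is a join of some of these at most $|\Omega|+1$ elements, so Theorem 1 applies.

The zeta and Möbius matrices of $(L,\supseteq)$ are the transposes of those of $(L,\subseteq)$. Reversing the edges of a program of length $T$ for an $N\times N$ matrix gives a program of length $O(T+N)$ for its transpose [20, Chapter 13]. This gives the stated bound. ∎
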